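# Optimal rates of strong uniform consistency for smooth conditional functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m(x)=T(P_x)$, where $P_x$ is the law of $Y$ given $X=x\in[0,1]^d$ and $T$ is a smooth functional that increases in a fixed direction. Suppose that $m$ is $\beta$-Hölder, that $x\mapsto P_x$ is $s$-Hölder with $0\le s\le\min(\beta,1)$, and that $X$ has an unknown bounded density satisfying a lower mass condition on its support. We show that the minimax rate in the supremum norm is governed by the geometry of the level sets of $T$. The classical rate is attainable for every $s$ if and only if $T$ is an M-functional. Put $s_*=\beta d/(4\beta+2d)$. All other functionals share one rate when $s\ge s_*/3$, and it is slower than the classical rate when $s<s_*$. For $0<s<s_*/3$ they split: functionals whose level sets are uniformly osculated by quadrics keep this rate, while a non-zero Fubini–Pick cubic form produces a third exponent. The last lower bound is sharp up to a factor $n^{o(1)}$ and uses designs whose support has gaps. The three cases cover all functionals whose level sets are flat or uniformly curved. The upper bounds hold almost surely for M-smoothers built on clusters of one, two and five observations.

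*Key words:* conditional functional, M-smoother, L-smoother, minimax rate, elicitability.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ with $X\in[0,1]^d$, and write $P_x$ for the law of $Y$ given $X=x$. Most regression curves have the form
$$m(x)=T(P_x)$$
for a real functional $T$. We call $T$ an *M-functional* if there is a score $\psi$, bounded and measurable in $y$, such that for every value $t$ of $T$,
$$T(P)=t\iff\int\psi(y,t)\,dP(y)=0. \tag{1.1}$$
The curve can then be estimated by an M-smoother, that is, by solving $\sum_i\psi(Y_i,t)K((x-X_i)/h)=0$. Means of bounded responses, quantiles and Huber's location functionals are of this kind. Trimmed means and the usual measures of dispersion are not.

Härdle, Janssen and Serfling [10] treat both kinds by applying $T$ to a kernel estimate of $P_x$. For $d=1$, under a Hölder condition of order $s\le1$ on the conditional law, they obtain the almost sure uniform rate $(\log n/n)^{s/(2s+1)}$. Blondin [3] studies the exact constant for M-smoothers, and the only derivatives in $x$ that appear in his hypotheses are those of $m$. This difference raises a basic question. The curve of interest may be much smoother than the rest of the conditional law. For which functionals can its smoothness be fully used, and what is the best rate for the others?

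Let $m$ have smoothness $\beta$, put $p=2+d/\beta$, and define
$$\rho_1=\Big(\frac{\log n}{n}\Big)^{\frac1p},\qquad \rho_2=\Big(\frac{\log n}{n^2}\Big)^{\frac1{p+d/(2s)}},\qquad \rho_3=\Big(\frac{\log n}{n^5}\Big)^{\frac1{p+3d/(2s)}}. \tag{1.2}$$
For smooth functionals, an unknown design and $0<s\le\min(\beta,1)$, we obtain the following answer. The precise assumptions are in Section 2.

| Type | Level sets of $T$ | Example | Minimax rate |
|---|---|---|---|
| I | flat | M-functionals | $\rho_1$ |
| II | curved, uniformly osculated by quadrics | variance | $\rho_1\vee\rho_2$ |
| III | curved, with no osculating quadric at some point | smoothly trimmed mean | $\rho_1\vee\rho_2\vee\rho_3$, the last up to $n^{o(1)}$ |

Thus the minimax rate detects whether a functional is an M-functional, and at low regularity it also detects a third-order invariant of its level sets.

We turn to earlier work. The rate $\rho_1$ is that of Stone [17]; see Chaudhuri [6] for quantiles. The link between (1.1) and convex level sets is known from the theory of elicitation [16], and [7] characterizes the losses that give consistent M-estimators. These results concern scores and losses, whereas our lower bounds apply to all estimators. Scores depending on several observations appear in [5], and [8] applies them to nearby design points.

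The exponent of $\rho_2$ is known for two particular functionals: the conditional variance when $d=1$ (Shen, Gao, Witten and Han [15]) and the conditional treatment effect (Kennedy, Balakrishnan, Robins and Wasserman [11]). We borrow the use of very close pairs from [14], [15] and [9]. Designs with gaps are used for lower bounds in [1] and [11]. Expanding a functional to third order around a pilot estimate is also classical. For integral functionals of a density, however, the cubic term does not change the exponent (Birgé and Massart [2], Kerkyacharian and Picard [12]). To our knowledge, the classification above and the exponent of $\rho_3$ are new.

Section 2 states the assumptions and the results, and Section 3 contains the proofs.

## 2. Results

The response takes values in a measurable space $\mathcal Y$. Fix a countable VC subgraph class $\mathcal H$ of measurable functions $\mathcal Y\to[-1,1]$. For a finite signed measure $\mu$, put $\|\mu\|=\sup_{f\in\mathcal H}|\int f\,d\mu|$. The Kolmogorov norm is the main example. Let $\mathcal P$ be a convex set of probability measures, separable for $\|\cdot\|$. We make two assumptions on the functional.

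$(A.1)$ $T$ is infinitely Fréchet differentiable for $\|\cdot\|$ on an open set containing $\mathcal P$. On $\mathcal P$, $T$ and its first four derivatives are bounded, and its first three derivatives are integrals of measurable kernels.

$(A.2)$ There are $P_+,P_-\in\mathcal P$ such that $\nu=P_+-P_-$ satisfies $\inf_{P\in\mathcal P}T'_P(\nu)>0$.

On $\mathbb R^d$ we use the maximum norm, with closed balls $B(x,b)$. Let $\beta,L>0$, and let $\beta_0$ be the largest integer smaller than $\beta$. The class $\Sigma(\beta,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $1,\ldots,\beta_0$ are bounded by $L$, and whose derivatives of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$. Fix $0\le s\le\min(\beta,1)$, $0<g_0\le12^{-d}/3$ and $g_1\ge6$. We make two assumptions on the law of $(X,Y)$.

$(A.3)$ $X$ has a density bounded by $g_1$. For every $x$ in its support $S$ and every $b\le1$, we have $\mathbb P\{X\in B(x,b)\}\ge g_0b^d$.

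$(A.4)$ For $x,x'\in S$, we have $P_x\in\mathcal P$ and $\|P_x-P_{x'}\|\le L|x-x'|^s$. This inequality is not required when $s=0$. Moreover, $T(P_x)=m(x)$ on $S$ for some $m\in\Sigma(\beta,L)$.

Assumption $(A.3)$ is a form of the strong density assumption of [1]. With suitable constants, it covers every continuous positive density on the cube. The minimax risk is
$$R_n=\inf_{\hat m_n}\ \sup\ \mathbb E\sup_{x\in S}|\hat m_n(x)-m(x)|,$$
where the outer supremum is over all laws satisfying $(A.3\text{–}4)$.

The tangent space at $P$ to the level set of $T$ is
$$\mathbb T_P=\{\tau\in\operatorname{span}(\mathcal P-\mathcal P):T'_P(\tau)=0\}.$$
On it we consider the forms $Q_P(\tau)=T''_P(\tau,\tau)$ and $\Gamma_P(\tau)=T'''_P(\tau,\tau,\tau)$. We say that $T$ is

- of **type I** if $Q_P=0$ for every $P\in\mathcal P$;
- of **type II** if it is not of type I and $\Gamma_P=\ell_PQ_P$ on $\mathbb T_P$ for every $P$, where the $\ell_P$ are linear forms on signed measures, with measurable kernels and uniformly bounded norms;
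- of **type III** if, for some $P$, $Q_P\ne0$ and $\Gamma_P$ is not the product of $Q_P$ and a linear form.

The form $Q_P$ is the second fundamental form of the level set, up to a factor. The class of $\Gamma_P$ modulo $Q_P$ is its Fubini–Pick cubic form (see [13]), which is the obstruction to third-order contact with a quadric.

**Proposition 2.1** *Assume $(A.1\text{–}2)$.*

*(i) $T$ is of type I if and only if it is an M-functional on $\mathcal P$.*

*(ii) If the level sets are uniformly curved, that is, $\inf_P\|Q_P\|>0$, then $T$ is of type II or III.*

*(iii) Outside a closed nowhere dense subset of $\mathcal P$, every point is the centre of a ball of $\mathcal P$ on which $T$ is of type I, II or III.*

Put $s_*=d/(2p)=\beta d/(4\beta+2d)$. For large $n$, we have $\rho_2\le\rho_1$ if and only if $s\ge s_*$, and $\rho_3\le\rho_2$ if and only if $s\ge s_*/3$. Our first theorem singles out the M-functionals.

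**Theorem 2.1** *Assume $(A.1\text{–}2)$.*

*(i) If $T$ is an M-functional, then $R_n\asymp\rho_1$, even for $s=0$.*

*(ii) If $T$ is not an M-functional and $s=0$, then $\liminf R_n>0$.*

*(iii) If $T$ is not an M-functional and $s>0$, there are $c,C>0$ such that, for large $n$,*
$$c\,(\rho_1\vee\rho_2)\le R_n\le C\,(\rho_1\vee\rho_2\vee\rho_3).$$
*In particular, $R_n\asymp\rho_1\vee\rho_2$ when $s\ge s_*/3$.*

*These lower bounds hold even if $X$ is known to be uniform on $[0,1]^d$.*

Our main theorem shows that both sides of (iii) occur.

**Theorem 2.2** *Assume $(A.1\text{–}2)$ and $0<s<s_*/3$.*

*(i) If $T$ is of type II, then $R_n\asymp\rho_2$.*

*(ii) If $T$ is of type III, then for every $\epsilon>0$ and all large $n$,*
$$n^{-\epsilon}\rho_3\le R_n\le C\rho_3.$$

Each upper bound $r_n$ in these theorems is attained by an estimator whose uniform error exceeds $Cr_n$ with probability $O(n^{-2})$. Therefore, with probability one,
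$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{x\in S}|\hat m_n(x)-m(x)|\le C.$$
The estimators use $\beta$, $s$ and the constants in the assumptions, but neither the design density nor its support.

For the L-functionals with smooth weights, the classification is explicit.

**Corollary 2.1** *Let $\mathcal P$ consist of the laws on $[0,1]$ with a density between $1/2$ and $2$, equipped with the Kolmogorov norm. Let*
$$T(P)=\int_0^1F_P^{-1}(u)J(u)\,du,$$
*where $F_P$ is the distribution function and $J$ is a $C^\infty$ probability density on $[0,1]$. Then $(A.1\text{–}2)$ hold. The functional is of type I if $J$ is constant, of type II if $J$ is affine and not constant, and of type III otherwise. In particular, every smoothly trimmed mean is of type III.*

For example, take $d=1$, $\beta=2$ and $0<s<1/15$. The three minimax exponents are $2/5$, $4s/(5s+1)$ and $10s/(5s+3)$, while the plug-in bound of [10] has exponent $s/(2s+1)$.

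**Remark 2.1** All three types also occur for the entropy of a response with $N$ values. Let $\mathcal P$ be a small ball around a positive non-uniform vector $(\pi_i)$ with $\pi_1=\dots=\pi_{N-1}$. Here $Q(\tau)=-\sum\tau_i^2/\pi_i$ and $\Gamma(\tau)=\sum\tau_i^3/\pi_i^2$. For $N=2$ and $N=3$ the tangent spaces have dimension $0$ and $1$, which gives types I and II. For $N\ge4$, consider at the centre the tangent vectors supported on $\{1,2,3\}$. On this plane $\Gamma$ is a non-zero multiple of $\tau_1\tau_2\tau_3$, which no definite quadratic form divides. The type is therefore III.

**Remark 2.2** We do not determine the factor $n^{o(1)}$ in Theorem 2.2(ii). That lower bound uses designs supported on finite unions of cubes, and we have not proved it for densities bounded below on all of $[0,1]^d$. A functional of none of the three types must have $\inf_P\|Q_P\|=0$, and for it we have only Theorem 2.1. Finally, $s_*<\min(\beta/2,d/4)$. Hence, if $\beta\le2$ or $d\le4$, the range $s\le1$ contains the whole non-classical regime.

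*On the choice of the bandwidths*

The rates (1.2) come from counting clusters. To reach accuracy $r$, we smooth over windows of side $h=r^{1/\beta}$, and each window needs $r^{-2}\log n$ scores with bias $O(r)$.

For type I, each of the $nh^d$ observations supplies a score. For type II, a score needs two design points within distance $b_1=r^{1/(2s)}$, and there are about $n^2h^db_1^d$ such pairs. For type III, the pair needs three more points within distance $b_2=r^{1/(3s)}$, which leaves about $n^5h^db_1^db_2^{3d}$ clusters. Equating these three counts to $r^{-2}\log n$ gives $\rho_1$, $\rho_2$ and $\rho_3$.

## 3. Proofs

We first describe the level sets in local coordinates. We then prove a general bound for M-smoothers on clusters, which yields all the upper bounds. The lower bounds come last. Throughout, $n$ is large, and constants do not depend on $n$ or on the law of $(X,Y)$.

### Level sets

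Suppose that $Q_P(\tau_0)\neq0$, and that $\Gamma_P=\ell Q_P$ on a subspace of $\mathbb T_P$ containing $\tau_0$. Differentiating $\Gamma_P/Q_P$ at $\tau_0$ gives
$$\ell(\tau)=\frac{3T'''_P(\tau_0,\tau_0,\tau)}{Q_P(\tau_0)}-\frac{2\Gamma_P(\tau_0)\,T''_P(\tau_0,\tau)}{Q_P(\tau_0)^2}. \tag{3.1}$$
The right side does not depend on the subspace. So if $Q_P\ne0$ does not divide $\Gamma_P$, the same is true on some finite-dimensional subspace.

**Lemma 3.1** *There are laws $P_{u,v}\in\mathcal P$, indexed by $(u,v)$ near $0\in\mathbb R^k\times\mathbb R$, whose densities with respect to $P_{0,0}$ are affine in $(u,v)$ with bounded coefficients. There is a $C^\infty$ function $F$ such that, with $m_0=T(P_{0,0})$,*
$$T(P_{u,F(u,t)})=m_0+t,\qquad \partial_tF(0,0)=1,\qquad F(u,0)=q(u)+\gamma(u)+O(|u|^4),$$
*where $q$ is a quadratic form and $\gamma$ a cubic form. If $T$ is not of type I, we can arrange that $q\ne0$. If $T$ is of type III, we can arrange that $\gamma,u_1q,\ldots,u_kq$ are linearly independent.*

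*Proof.* Take $P\in\mathcal P$ and $\tau_1,\ldots,\tau_k\in\mathbb T_P$ that witness the required property of $Q_P$ and $\Gamma_P$. The $\tau_a$ and $\nu$ are combinations of differences of finitely many members of $\mathcal P$. Let $\bar P$ be the average of these members, and put $P_0=(1-\epsilon)P+\epsilon\bar P$. Then the $\tau_a$ and $\nu$ have bounded densities with respect to $P_0$, and small moves from $P_0$ in their span stay in $\mathcal P$. Set
$$\nu'=\nu/T'_{P_0}(\nu),\qquad \tau_a'=\tau_a-T'_{P_0}(\tau_a)\nu',\qquad \tau_u=\sum_a u_a\tau_a',\qquad P_{u,v}=P_0+\tau_u+v\nu'.$$
The implicit function theorem gives $F$. By Taylor's formula,
$$q(u)=-\tfrac12Q_{P_0}(\tau_u),\qquad \gamma(u)=-\tfrac16\Gamma_{P_0}(\tau_u)-q(u)\,T''_{P_0}(\tau_u,\nu').$$
As $\epsilon\to0$, these forms converge to the corresponding forms at $P$. Non-vanishing and linear independence are open conditions, so a small $\epsilon$ works. □

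When $q\ne0$, we replace $T$ by $-T$ if necessary and fix $e\in\mathbb R^k$ with $q(e)=-1$.

*Proof of Proposition 2.1.* (i) If $T$ is not of type I, then $\sigma\mapsto F(\sigma e,0)$ is strictly concave near $0$. A level set is then not convex, so (1.1) is impossible.

Now let $T$ be of type I. For $P,P'\in\mathcal P$, put $\Delta=P'-P$ and $\phi(\lambda)=T(P+\lambda\Delta)$. At the point $P+\lambda\Delta$, the vector $\Delta-\alpha\nu$ is tangent when $\alpha=\phi'(\lambda)/T'(\nu)$. Hence
$$\phi''=2\alpha T''(\Delta,\nu)-\alpha^2T''(\nu,\nu),$$
and so $|\phi''|\le C|\phi'|$. Gronwall's lemma gives
$$T'_P(P'-P)=w\,\{T(P')-T(P)\}\quad\text{for some } w\in[e^{-C},e^{C}]. \tag{3.2}$$
For each value $t$, choose $P^t\in\mathcal P$ with $T(P^t)=t$. Then $\psi(y,t)=T'_{P^t}(\delta_y-P^t)$ satisfies (1.1).

(ii) If $T$ is not of type III, apply (3.1) with $\|\tau_0\|\le1$ and $|Q_P(\tau_0)|$ bounded below. This gives forms $\ell_P$ with measurable kernels and bounded norms.

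(iii) If $Q_P(\tau)\ne0$, project $\tau$ onto nearby tangent spaces along $\nu$. This shows that $\|Q_{P'}\|$ is bounded below for $P'$ near $P$. Thus $\{P:Q_P=0\}$ is closed, and its boundary is nowhere dense. Away from this boundary, (i) or (ii) applies on a small ball. □

*Proof of Corollary 2.1.* We have $T(P)=\int_0^1\int_{F_P(y)}^1J(u)\,du\,dy$. Identifying a perturbation $\tau$ with its distribution function, we get
$$T_P^{(j)}(\tau,\ldots,\tau)=-\int_0^1J^{(j-1)}(F_P(y))\,\tau(y)^j\,dy.$$
This gives $(A.1)$, and $(A.2)$ holds with the densities $1\pm(y-\frac12)$. The cases of constant and affine $J$ follow at once.

Otherwise, take $P$ uniform and an interval on which $J$, $J'$ and $J''$ do not vanish. Choose non-zero smooth tangent vectors $\tau_1,\tau_2$ with disjoint supports in it and with $\Gamma_P(\tau_1)\ne0$. For $\tau_1$, one may take a tall narrow bump minus a suitable multiple of a fixed bump. On their span, $Q_P=q_1u_1^2+q_2u_2^2$ and $\Gamma_P=\gamma_1u_1^3+\gamma_2u_2^3$, with $q_1q_2\gamma_1\neq0$. The product of $Q_P$ with a non-zero linear form has a mixed term, so $T$ is of type III. □

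### Upper bounds

**Theorem 3.1** *Let $\rho_1\le r\to0$ and $h=r^{1/\beta}$. There is $\epsilon>0$, depending only on $\beta,d,g_0,g_1$, with the following property. Let points $\xi_i\in[0,1]^d$ and functions $\Psi_i$ be computed from the data. Suppose that the $\xi_i$ are measurable for a $\sigma$-field $\mathcal F$, and that the $\Psi_i$ are independent given $\mathcal F$. Suppose also that, on an event in $\mathcal F$ of probability $1-O(n^{-2})$:*

*(a) uniformly for bounded $t$, $|\Psi_i(t)|\le C$ and*
$$\mathbb E[\Psi_i(t)\mid\mathcal F]=w_i(t)\{m(\xi_i)-t\}+O(r),\qquad C^{-1}\le w_i(t)\le C;$$

*(b) every ball $B(x,\epsilon h)$ with $x\in S$ contains at least $cr^{-2}\log n$ points $\xi_i$.*

*Then there is a bounded estimator with $\mathbb P\{\sup_S|\hat m_n-m|>C'r\}=O(n^{-2})$.*

*Proof.* Cover $[0,1]^d$ by $O(h^{-d})$ balls $B(x_0,h)$ centred in the cube, and treat each one separately. Take $1/\epsilon$ to be an integer, and divide $B(x_0,3h)$ into cubes of side $\epsilon h$. Call such a cube *active* if it contains at least $3^{-d}cr^{-2}\log n$ points $\xi_i$.

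Consider the polynomials $\pi$ in $x-x_0$ of degree at most $\beta_0$ with coefficients in $r\mathbb Z\cap[-C,C]$. Their number is polynomial in $n$. One of them, $\pi_0$, is within $O(r)$ of $m$ on $B(x_0,3h)\cap[0,1]^d$. Let $\hat\pi$ minimize
$$\max_{A\text{ active}}\ \Big|\frac1{\#\{i:\xi_i\in A\}}\sum_{\xi_i\in A}\Psi_i(\pi(\xi_i))\Big|.$$
On $B(x_0,h)$, let $\hat m_n$ be $\hat\pi$ truncated at $\pm\sup_{\mathcal P}|T|$.

By Hoeffding's inequality, with probability $1-O(n^{-2})$ all these averages are within $O(r)$ of their conditional means. The criterion is then $O(r)$ at $\pi_0$, and hence at $\hat\pi$. By (a) and continuity, each active cube contains a point where $|\hat\pi-\pi_0|=O(r)$.

Let $V$ be the maximum of $|\hat\pi-\pi_0|$ on $B(x_0,3h)$. By (b), every point of $S\cap B(x_0,2h)$ is within $\epsilon h$ of an active cube. Markov's inequality for polynomials gives $|\hat\pi-\pi_0|\le O(r)+C_1\epsilon V$ on this set. If $B(x_0,h)$ meets $S$, the set has Lebesgue measure at least $g_0h^d/g_1$.

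The Remez inequality [4] bounds the maximum of a polynomial on a cube by a multiple of its supremum on any measurable subset. The multiple depends only on the degree, the dimension and a lower bound for the relative measure of the subset. Thus $V\le O(r)+C_2\epsilon V$, where $C_2$ depends only on $\beta,d,g_0,g_1$. Take $\epsilon\le1/(2C_2)$. □

**Type I.** Take $r=\rho_1$ and $\xi_i=X_i$, and let $\mathcal F$ be generated by the design. Chernoff's bound on a net of $S$ gives (b). Fix a finite $r$-net of the interval $T(\mathcal P)$, let $t'$ be its nearest point to $t$, and set
$$\Psi_i(t)=\psi(Y_i,t')+t'-t.$$
By (3.2), the conditional mean is $w\{m(X_i)-t'\}+(t'-t)$. These two terms have the same sign unless one of them is $O(r)$. This gives (a).

For the other functionals, $s>0$ and $r\ge\rho_1\vee\rho_2$. We split the sample into two halves.

**The pilot.** Put $b_0=(\log n/n)^{1/(2s+d)}$ and use a grid of mesh $b_0$. For each grid cube, form the empirical law of the first-half responses whose design points are within $b_0$ of the cube. Replace it by a member of a fixed countable dense subset of $\mathcal P$ that is nearest to it up to $1/n$. This defines $\hat P_x$ for $x$ in the cube.

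With probability $1-O(n^{-2})$, every cube meeting $S$ uses at least $cnb_0^d$ responses. Given their number $N$, they are i.i.d. from an average of nearby laws $P_x$. Their empirical law has expected error $O(N^{-1/2})$ in $\|\cdot\|$, by [19, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality now gives, with probability $1-O(n^{-2})$,
$$\sup_{x\in S}\|\hat P_x-P_x\|\le Cb_0^s. \tag{3.3}$$
Note that $b_0^{4s}\le n^{-4s/(4s+d)}\le\rho_2\le r$.

**The clusters.** In the general case, take
$$r=\rho_1\vee\rho_2\vee\rho_3,\qquad b_1=r^{1/(2s)}\wedge n^{-1/d},\qquad b_2=r^{1/(3s)}\wedge n^{-1/d}.$$
For type II, take instead $r=\rho_1\vee\rho_2$ and $b_2=n^{-1/d}$, with the same formula for $b_1$. In both cases (1.2) gives
$$n^5b_1^db_2^{3d}h^d\ge r^{-2}\log n. \tag{3.4}$$
In each cell of a grid of mesh $b_2$, select, if possible, five second-half design points of which the first two are within $b_1$ of each other. The selection uses the design only. The location $\xi$ of this cluster is the midpoint of its first two points. Let $\mathcal F$ be generated by the first half of the sample and all the design points.

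To check (b), we may pass to a subsample of Poisson size with mean $n/4$, since adding points only increases the set of cells containing a cluster. The cells are then independent. A cell of probability $\pi_A$ has $n\pi_A\le g_1$, so it contains exactly five points with probability at least $c(n\pi_A)^5$. Divide it into $\lceil b_2/b_1\rceil^d$ equal cubes. By the Cauchy–Schwarz inequality, the first two points share one of these with conditional probability at least $c(b_1/b_2)^d$.

For $x\in S$, the $O((h/b_2)^d)$ cells meeting $B(x,\epsilon h/4)$ have total probability at least $ch^d$. By Jensen's inequality, their expected number of clusters is at least a constant times the left side of (3.4). Since $b_2=o(h)$, Chernoff's bound on an $\epsilon h/4$-net of $S$ proves (b).

**The scores.** Relabel a cluster as $(X_j,Y_j)$, $1\le j\le5$, and put
$$\hat P=\hat P_{X_1},\qquad A_j=T^{(j)}_{\hat P}/j!,\qquad Z_j=\delta_{Y_j}-\hat P,\qquad \Delta_j=P_{X_j}-\hat P.$$
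Write $\bar Z=(Z_1+Z_2)/2$ and $\Delta=(\Delta_1+\Delta_2)/2$, and abbreviate $A_j(\Delta,\ldots,\Delta)$ to $A_j(\Delta)$. By $(A.1)$, the conditional mean of each multi-affine expression below is obtained by replacing $Z_j$ with $\Delta_j$.

First-order terms cancel at a midpoint, so
$$T(\hat P+\Delta)=\tfrac12\{m(X_1)+m(X_2)\}+O(b_1^{2s})=m(\xi)+O(b_1^{2s}+b_1^{\beta\wedge2})=m(\xi)+O(r). \tag{3.5}$$
Here we used $s\le1$ and $b_1\le h$.

In the general case, define
$$\begin{aligned}\Psi(t)={}&T(\hat P)-t+A_1(\bar Z)+A_2(Z_1,Z_2)+\sum_{j=3}^5A_3(Z_1,Z_2,Z_j)\\&-\sum_{3\le j<l\le5}A_3(\bar Z,Z_j,Z_l)+A_3(Z_3,Z_4,Z_5).\end{aligned}$$
Replacing $(\Delta_1,\Delta_2)$ by $(\Delta,\Delta)$ in a bounded symmetric bilinear form costs $O(b_1^{2s})$. After this replacement, the cubic terms in the conditional mean add up to
$$A_3(\Delta)-A_3(\Delta-\Delta_3,\Delta-\Delta_4,\Delta-\Delta_5)=A_3(\Delta)+O(b_2^{3s}).$$
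Taylor's formula, (3.3) and (3.5) give (a) with $w_i=1$.

For type II, put $\ell=\ell_{\hat P}/3$. The cubic form $A_3-\ell A_2$ vanishes at the tangent vector $\Delta-A_1(\Delta)\nu/A_1(\nu)$. Expanding this identity gives $A_3=\ell A_2+A_1B$ on $\operatorname{span}(\mathcal P-\mathcal P)$, where $B$ is a quadratic form with bounded norm and a measurable kernel.

Let $z=T(\hat P+\Delta)-T(\hat P)$. At $\Delta$ we have $A_2=z-A_1+O(\|\Delta\|^3)$ and $A_1=z+O(\|\Delta\|^2)$. Substituting these into the expression for $A_3$ in Taylor's formula gives
$$z\,(1-\ell-B)=A_1+A_2-\ell A_1+O(\|\Delta\|^4).$$
Consider the polynomial of degree two
$$\Pi_t=A_1+A_2-\ell A_1-\{t-T(\hat P)\}(1-\ell-B).$$
It satisfies $\Pi_t(\Delta)=(1+o(1))\{T(\hat P+\Delta)-t\}+O(r)$. Let $\Psi(t)$ be the value at $(Z_1,Z_2)$ of the symmetric bi-affine form whose diagonal is $\Pi_t$. Its conditional mean is $\Pi_t(\Delta)+O(b_1^{2s})$, so (a) follows from (3.5).

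Theorem 3.1 now gives all the upper bounds. □

### Lower bounds in Theorem 2.1

We use the following standard fact [18, Theorems 2.2 and 2.5]. Consider $M+1\ge2$ priors on the model, each concentrated on laws with a single curve $m$. Suppose that these curves are at mutual uniform distance at least $r$ on a common support. If the mixture laws $\mathbb Q_l$ of the sample satisfy $\mathrm{KL}(\mathbb Q_l,\mathbb Q_0)\le\frac1{16}\log(M+1)$ for all $l$, then $R_n\ge cr$.

Let $X$ be uniform, and put $h=\Lambda r^{1/\beta}$, where $\Lambda$ is a large constant. Let $f_0=0$. Let $f_1,\ldots,f_M$, with $M\asymp h^{-d}$, be disjointly supported copies of a smooth non-negative bump of height $r$ and width $h$. Then $m_0+f_l\in\Sigma(\beta,L)$.

First take $P_x=P_{0,F(0,f_l(x))}$. Its Hölder constant is $O(r/h^s)=O(\Lambda^{-\beta})$, and the divergences are $O(nh^dr^2)$. Taking $r$ to be a small multiple of $\rho_1$ gives $R_n\ge c\rho_1$.

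Now suppose that $T$ is not an M-functional, and let $b\le h$. Choose a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{i\in\mathbb Z^d}\varphi(x-i)^2=1$. With independent fair signs $\varepsilon_i$, put
$$\zeta(x)=\sum_i\varepsilon_i\,\varphi(x/b-i).$$
This field is bounded and centred, and has variance one. Under hypothesis $l$, define $\sigma(x)>0$ by
$$\mathbb E\,F\big(\sigma(x)\zeta(x)e,\ f_l(x)\big)=-r.$$
As a function of $\sigma$, the left side equals $f_l(x)(1+o(1))$ at $0$ and has derivative $-2\sigma(1+o(1))$, as $r,\sigma\to0$. So there is a unique small solution, and $\sigma^2\asymp r$. For fixed $\sigma\asymp\sqrt r$, the gradient of the left side in $x$ is $O(r/b)$. Hence $|\nabla\sigma|=O(\sqrt r/b)$.

Set $u(x)=\sigma(x)\zeta(x)e$, $v(x)=F(u(x),f_l(x))$ and $P_x=P_{u(x),v(x)}$. Then $T(P_x)=m_0+f_l(x)$, and the Hölder constant of $x\mapsto P_x$ is $O(\sqrt r/b^s)$.

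Join two design points if they are within $2b$ of each other. Given the design, responses in different connected components are independent under the mixture. An isolated response has law $P_{0,-r}$ under every hypothesis. For a component of size $N$, the joint density with respect to $P_{0,0}^{\otimes N}$ is at least $2^{-N}$. It equals $1+O(C^Nr)$, because $\mathbb Eu=0$, $u=O(\sqrt r)$ and $v=O(r)$. The component therefore contributes at most $C^Nr^2$ to the divergence, and nothing if it misses the support of $f_l$.

By counting spanning trees, the expected number of components of size $N\ge2$ meeting this support is at most $nh^d(Cnb^d)^{N-1}$. If $nb^d$ is small enough, it follows that
$$\mathrm{KL}(\mathbb Q_l,\mathbb Q_0)\le Cr^2n^2h^db^d.$$

For $s=0$, fix a small $r$ and let $n^2b^d\to0$. This proves (ii). For $s>0$, we may assume that $\rho_2\ge\rho_1$, which means that $n\rho_2^{d/(2s)}\le1$. Take $b=\Lambda r^{1/(2s)}$, and let $r$ be a small multiple of $\rho_2$. All the requirements above then hold, and (iii) follows. □

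### Lower bound for type III

The preceding construction is detected by close pairs. We now make the design density fluctuate, so that close pairs are slightly more frequent at some values of $P_x$ than at others. This will cancel the information carried by a pair, even when neighbouring observations are used, unless these neighbours are unusually close.

**Step 1. Scales and support.** Put $\theta_*=5/(\frac32+sp/d)$. Then $\rho_3=n^{-\theta_*s/d+o(1)}$, and $s<s_*/3$ gives $3<\theta_*<10/3$. Fix $\theta\in(\theta_*,10/3)$. It suffices to prove $R_n\ge cr$ for $r=n^{-\theta s/d}$.

Choose an integer $D\ge1$ so large that $\eta=(\theta-3)/(D+6)$ satisfies
$$5-\theta\big(\tfrac32+sp/d\big)+6\eta<0. \tag{3.6}$$
Constants may now depend on $D$. Define the amplitudes
$$a_j=n^{-(1+(j+1)\eta)s/d}\quad(0\le j\le D),\qquad a_{D+1}=\sqrt r.$$
We have $a_0\le n^{-s/d}$, $a_D\ge n^{-4s/(3d)}$ and $\theta=3+(D+6)\eta$. Hence
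$$\frac{a_0^3}{a_D^2},\quad\frac r{a_D^2},\quad\frac{ra_0}{a_D^3},\quad\frac{r^3}{a_D^4},\quad\max_{\substack{0\le i,j,l\le D\\ i+j+l\le D+2}}\frac r{a_ia_ja_l}\quad\text{all tend to }0. \tag{3.7}$$

Starting from $[0,1]^d$, we construct nested cubes of levels $-1,0,\ldots,D+1$. At each stage, divide every cube into equal subcubes, and shrink each of these about its centre by a factor $1-\epsilon$. Here $(1-\epsilon)^{d(D+3)}=1/2$. Choose the subdivisions so that the sides are
$$h\sim\Lambda r^{1/\beta}\ \text{ at level }-1,\qquad b_j\sim\Lambda a_j^{1/s}\ \text{ at level }j\ge0,$$
where $\Lambda$ is a large constant. This is possible because the ratios of successive sides tend to infinity. Cubes of level $D+1$ are called *leaves*, and $S$ is their union. Then $|S|=1/2$, and distinct cubes of level $j\ge0$ are at distance at least $\epsilon b_j$.

We claim that $|S\cap B(x,b)|\ge(b/12)^d$ for $x\in S$ and $b\le1$. Since $S$ is a product set, it suffices to check this in one coordinate. The claim is clear if $b$ is at most the length of a leaf. Otherwise, take the smallest interval of the construction that contains $x$ and has length at least $b$. Its children have a length $l<b$. At least $\max(1,b/(2l)-2)\ge b/(6l)$ of them lie in $[x-b,x+b]$, and at least half of each one survives. This proves the claim.

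Consequently, any density proportional to a function $g:S\to[\frac12,\frac32]$ satisfies $(A.3)$.

**Step 2. Two priors.** Use Lemma 3.1, and write $f=F(\cdot,0)$. Let $Z$ be uniform on $[-1,1]^k$, and put $\chi(z)=q(z)-\mathbb Eq(Z)$. For a smooth function $\phi$, define
$$I_\phi(U)=a_D^{-2}\,\mathbb E[\chi(Z)\phi(U+a_DZ)],\qquad E(U)=\mathbb E[(q-f)(U+a_DZ)].$$
The function $\chi$ is even and centred. By Taylor's formula with integral remainder, every derivative of $I_\phi$ is therefore bounded near $0$, uniformly in $n$. For $U=O(a_0)$, we have $I_f(U)\to\operatorname{Var}q(Z)>0$ and $E(U)=O(a_0^3)$.

Attach an independent copy of $Z$ to every cube of levels $0,\ldots,D-1$. For a cube of level $D$, let $z_0,\ldots,z_{D-1}$ be the variables of its ancestors, and put $U=\sum_{j<D}a_jz_j$. Given all these variables, the cubes of level $D$ receive independent variables $z_D$ with density
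$$1+\frac{E(U)}{a_D^2I_f(U)}\,\chi(z)$$
with respect to the law of $Z$. By (3.7), this density is $1+o(1)$.

Put $\omega=(z_0,\ldots,z_D)$ and $w=U+a_Dz_D$. For smooth $\phi$,
$$\mathbb E[\phi(w)\mid U]=\mathbb E_Z\,\phi(U+a_DZ)+E(U)\,I_\phi(U)/I_f(U). \tag{3.8}$$
Every derivative of this function of $U$ is bounded uniformly in $n$. In particular, for $\mu(w)=(1,w,f(w))$,
$$\mathbb E[\mu(w)\mid U]=\big(1,\ U,\ q(U)+a_D^2\,\mathbb Eq(Z)\big). \tag{3.9}$$
Thus an observation that is alone in its cube of level $D$ sees an exact quadric.

Let $\sigma=\sigma(w)$ be the smallest positive root of
$$\tfrac12\{F(w+\sigma e,r)+F(w-\sigma e,r)\}=f(w).$$
The difference of the two sides is $r(1+o(1))-\sigma^2(1+o(1))$. So the root exists, and $\sigma^2\sim r$.

Let $W(\omega)$ be a function with $\sup|W|\to0$, to be chosen in Step 4. Select one cube of level $-1$ and call it the *window*. Given the preceding variables, each leaf independently receives values $(g,u,v)$ as follows, all signs being fair and independent.

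- Under prior 0, and outside the window under prior 1:
$$u=w,\qquad v=f(w),\qquad g=1\pm\{(1+9W(\omega))/8\}^{1/2}.$$
- Inside the window under prior 1:
$$u=w\pm\sigma e,\qquad v=F(u,r),\qquad g=1\pm8^{-1/2}.$$

On each leaf we set $P_x=P_{u,v}$, and the design density is proportional to $g$.

Under prior 0, $m=m_0$. Under prior 1, $m=m_0+r$ in the window and $m=m_0$ on the rest of $S$. For large $\Lambda$, this function extends across the gaps to a member of $\Sigma(\beta,L)$. If $j\ge0$ is the first of the levels $0,\ldots,D+1$ that separates $x$ from $x'$, then
$$\|P_x-P_{x'}\|\le Ca_j,\qquad |x-x'|\ge\epsilon b_j.$$
Both priors therefore satisfy $(A.3\text{–}4)$ when $\Lambda$ is large.

For a leaf in the window, let $V=g\cdot(1,u,v)$. Under both priors, $\mathbb E[V\mid\omega]=\mu(w)$. With $G=\mu\otimes\mu$, the second moments satisfy
$$\mathbb E_1[V\otimes V\mid\omega]-\mathbb E_0[V\otimes V\mid\omega]=\tfrac98\{\kappa\otimes\kappa-W(\omega)G(w)\}. \tag{3.10}$$
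Here $\kappa$ is half the difference of the two values of $(1,u,v)$ under prior 1. By Taylor's formula,
$$\kappa=\sigma\,\partial_e\mu(w)+\kappa'\,(0,0,1),\qquad\kappa'=O(r^{3/2}).$$

**Step 3. Use of the cubic form.** The forms $\gamma,u_1q,\ldots,u_kq$ are linearly independent. Let $\Theta,\Theta_1,\ldots,\Theta_k$ be homogeneous third-order differential operators with constant coefficients that are dual to them. We write $\Theta=\Theta(\nabla,\nabla,\nabla)$, with a symmetric tensor $(\Theta^{abc})$. The equations $\Theta(u_cq)=0$ say that
$$\s_{a,b}\Theta^{abc}\,\partial_a\partial_bq=0\qquad\text{for every }c. \tag{3.11}$$

**Lemma 3.2** *For $w=O(a_0)$, there is an operator*
$$\mathcal L_w=\alpha\Theta+\mathcal L'_w,\qquad \mathcal L'_w=\tfrac12\sigma^2\partial_e^2+\sum_{b=1}^k\alpha_b\Theta_b+\alpha'\partial_e^4,$$
*such that $(\mathcal L_wG)(w)=\kappa\otimes\kappa$, with $\alpha=O(r)$, $\alpha_b=O(ra_0)$ and $\alpha'=O(r^3)$.*

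*Proof.* Use the basis $\mu(w),\partial_1\mu(w),\ldots,\partial_k\mu(w),(0,0,1)$. In it, $\kappa$ has coordinates $(0,\sigma e,\kappa')$, and $\mu(w+y)$ has coordinates $(1,y,f_w(y))$, where
$$f_w(y)=f(w+y)-f(w)-\nabla f(w)\cdot y.$$
We apply $\mathcal L_w$ at $y=0$ to the products of two coordinates. The required equations for $1$, $y_a$ and $y_ay_b$ hold automatically. The remaining ones are
$$\mathcal L_wf_w=0,\qquad\mathcal L_w(y_bf_w)=\sigma\kappa'e_b,\qquad\mathcal L_w(f_w^2)=\kappa'^2.$$
Only $\partial_e^4$ contributes to the last equation, with coefficient $24+O(a_0)$. This determines $\alpha'=O(r^3)$.

The other equations form a linear system for $(\alpha,\alpha_1,\ldots,\alpha_k)$. By duality, its matrix is the identity plus $O(a_0)$. Its right side is $(O(r),O(r^2),\ldots,O(r^2))$. The stated bounds follow. □

Next we realize $\Theta$ by an operator that does not act on moderately close observations. Put $\zeta_j=a_jz_j$ and $U_j=\zeta_0+\dots+\zeta_j$, so that $U_D=w$. Let $\nabla_j$ be the gradient in $\zeta_j$.

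**Lemma 3.3** *There are constants $c_{ijl}$, $0\le i,j,l\le D$, vanishing for $i+j+l>D+2$, such that $\mathcal E=\sum c_{ijl}\,\Theta(\nabla_i,\nabla_j,\nabla_l)$ has the following property. Let $\Phi=\prod_{i\ge1}\phi_i(U_{j_i})$ be a finite product with $\sum_ij_i<D$, where each $\phi_i$ is an affine function plus a multiple of $q$. Then, for every smooth $\phi_0$,*
$$\mathcal E[\phi_0(w)\,\Phi]=(\Theta\phi_0)(w)\,\Phi.$$

*Proof.* On $\{0,\ldots,D\}^3$, define
$$A(i_1,i_2,i_3)=\sum_{I\subset\{1,2,3\}}(-1)^{|I|}\,\mathbf 1\Big\{\sum_{a\in I}i_a<D\Big\},$$
and set $A=0$ if an argument equals $-1$. Let $(c_{ijl})$ be obtained from $A$ by taking one backward difference in each variable. The cumulative sums of $(c_{ijl})$ are then the values of $A$.

The term indexed by $I$ contributes to this difference only if $i_a=0$ for $a\notin I$ and $\sum_{a\in I}(i_a-1)<D$. This proves the support condition.

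Put $j_0=D$, and expand $\mathcal E[\phi_0\Phi]$ by Leibniz's rule. The term in which the three derivatives fall on the factors numbered $i,i',i''$ has coefficient $A(j_i,j_{i'},j_{i''})$. There are three cases.

1. If a factor other than $\phi_0$ receives two or three derivatives, the term vanishes, by (3.11) or because the factor is quadratic.
2. Otherwise, suppose that $N\ge1$ factors other than $\phi_0$ receive one derivative each. Their indices $j_i$ add up to less than $D$, so the coefficient is $(1-1)^N=0$.
3. If all three derivatives fall on $\phi_0$, the coefficient is $A(D,D,D)=1$. □

**Step 4. Choice of $W$.** Define
$$\mathcal D=\alpha(w)\,\mathcal E+\mathcal L'_w(\nabla_D),$$
where the coefficients are evaluated at $\omega$ and are not differentiated. In the variables $\zeta_j$, all coefficients of $\mathcal D$ are $O(r)$. In the variables $z_j$, they are $o(1)$, by (3.7) and Lemmas 3.2 and 3.3.

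Fix $K\ge4$ with $a_0^{K+1}\le1/n$. The law of $\omega$ has a density bounded above and below on a fixed cube. So there is a polynomial $W$ of degree at most $K$, with $\sup|W|\to0$, such that
$$\mathbb E[W(\omega)\pi(\omega)]=\mathbb E[(\mathcal D\pi)(\omega)]$$
for every polynomial $\pi$ of degree at most $K$. The law of $\omega$ does not involve $W$, so this completes the definition of the priors.

Let $H$ be a function of $(\zeta_0,\ldots,\zeta_D)$ whose derivatives up to order $K+1$ are bounded. The remainder of its Taylor polynomial of degree $K$ is $O(a_0^{K+1})$, and so are the $z$-derivatives of this remainder up to order four. Therefore
$$\mathbb E[WH]=\mathbb E[\mathcal DH]+O(1/n). \tag{3.12}$$

**Step 5. Distance between the mixtures.** We pass to a more informative experiment. Draw $8n$ independent uniform points of $S$. A point $x$ receives a mark drawn from $P_x$ with probability $g(x)/2$, and an extra symbol $\dagger$ otherwise. The pairs not marked $\dagger$ are i.i.d. from our model. With probability tending to one, uniformly in $g$, there are at least $n$ of them. It is thus enough to show that the divergence between the two mixtures tends to zero in this experiment.

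The density of a mark with respect to $P_{0,0}+\delta_\dagger$ is an affine function of $V$ with bounded coefficients, and it is bounded away from zero. The positions of the points have the same law under both priors. Given the positions, different cubes of level $0$ are independent, and only those in the window contribute. A cube with $N$ points contributes at most $CN$. It also contributes at most $C^N$ times the squared uniform distance between the two joint densities of its marks.

Fix $N_0>1/\eta$. Call two points a *close pair* if they lie in the same leaf. The expected number of points is of order $n^{-(j+1)\eta}$ in a cube of level $0\le j\le D$, and of order $n^{1-\theta/2}$ in a leaf. We distinguish four cases for a cube of level $0$; in the last three it has at most $N_0$ points.

*More than $N_0$ points.* The total expected contribution is $O(n^{1-N_0\eta})=o(1)$.

*No close pair.* Only the conditional means of the $V$'s enter the joint densities. These means agree, so the contribution is zero.

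*At least two close pairs, possibly overlapping.* The expected number of such cubes is $O(n\cdot n^{2(1-\theta/2)})=O(n^{3-\theta})=o(1)$.

*Exactly one close pair.* Let $\omega$ belong to the cube of level $D$ containing the pair. For each other point $x_i$, let $j_i\in\{0,\ldots,D\}$ be the last level at which it shares a cube with the pair.

Condition on all variables of levels below $D$ other than those in $\omega$; they are independent of $\omega$. Average the product of the densities of the other marks over the leaf variables and the remaining variables of level $D$. The result is a function $\Phi(\zeta_0,\ldots,\zeta_D)$ that is the same under both priors. By (3.8), its derivatives up to order $K+1$ are bounded.

By (3.10) and (3.12), the difference of the two joint densities is, under this conditioning, a bounded linear function of the matrix
$$\mathbb E\big[(\kappa\otimes\kappa)\,\Phi-\mathcal D\{G(w)\Phi\}\big]+O(1/n). \tag{3.13}$$
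This is always $O(r)$.

Now suppose that $\sum_ij_i<D$ and that the other points lie in distinct cubes of level $D$. By (3.9), $\Phi$ has the form required in Lemma 3.3, and it does not depend on $\zeta_D$. Lemmas 3.2 and 3.3 give
$$\mathcal D\{G(w)\Phi\}=(\mathcal L_wG)(w)\,\Phi=(\kappa\otimes\kappa)\,\Phi.$$
So (3.13) is $O(1/n)$. There are at most $8n$ occupied cubes, and those of this kind contribute $O(1/n)$ in total.

In the remaining configurations, either $\sum_ij_i\ge D$, or two of the other points share a cube of level $D$. The expected number of such configurations in the window is
$$O\big(nh^d\cdot n^{1-\theta/2}\cdot n^{-D\eta}\big).$$
Each contributes $O(r^2)$. Since $r^2h^d\asymp n^{-\theta sp/d}$ and $D\eta=\theta-3-6\eta$, their total expected contribution is
$$O\big(n^{5-\theta(3/2+sp/d)+6\eta}\big)=o(1),$$
by (3.6).

The divergence between the mixtures therefore tends to zero, while the two curves differ by $r$ in the window. Hence $R_n\ge c\,n^{-\theta s/d}$. Letting $\theta$ decrease to $\theta_*$ completes the proof of Theorem 2.2. □
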